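# Instance-Optimal Inference for the Best-Performing Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A benchmark records which of $A$ algorithms won each of $n$ datasets. From these counts we wish to report a short list that contains, with prescribed confidence, the algorithm with the highest win probability. This is subset selection for a multinomial distribution, where the known optimality results concern worst cases. We construct a single finite-sample scheme that is optimal at each distribution separately, up to a constant factor in the sample size. Its expected size essentially matches that of every valid symmetric rule, even one designed for the true distribution. The only condition is that the best algorithm is expected to win at least a constant times $\log A$ datasets. We also give a closed-form threshold with the optimal leading constant and no remainder term. Finally, we show that schemes based on the infinity norm can return lists longer than ours by an arbitrarily large factor.

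## 1 Introduction

Comparative studies often end without a clear winner. Several algorithms collect a similar number of wins, and the leader may owe its position to the choice of datasets. A sound summary is then a list of candidates that contains the best algorithm with high confidence. The shorter the list, the more the study has taught us.

Painsky (2025) cast this task as multinomial subset selection. His finite-sample scheme keeps every algorithm whose win frequency is within a data-dependent distance of the leader's. He showed that the order of this distance cannot be reduced when the two best algorithms are nearly tied. This leaves open how short the list can be at a given distribution, and whether one scheme can attain that length at all distributions at once.

We make two contributions. The first is a closed-form distance, valid for every sample size, whose leading constant is the best possible. The second, our main result, is a scheme that competes with every valid symmetric rule at each distribution. If some rule discards a given algorithm using $m$ datasets, ours discards it essentially as reliably using a constant multiple of $m$. The multiple does not depend on the distribution or on the number of algorithms.

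Both coverage guarantees are explicit and unconditional. The multiple that comes out of our optimality proof is large, and we have not tried to reduce it.

## 2 Related Work

Gupta and Nagel (1967) calibrate a fixed distance at a least favorable distribution, and Berger (1980) studies minimax subset selection. The closest work to ours is Painsky (2025), whose distance is twice a confidence bound on $\|\hat p-p\|_\infty$. Such bounds are developed by Kontorovich and Painsky (2025) and sharpened by Cohen, Kontorovich and Livshitz (2026). Section 7 shows that no improvement of this bound can yield our guarantee. Painsky (2026) uses pairwise comparisons in a more general dependent binomial model, and proves a worst-case lower bound for threshold sets.

For general mean vectors, Zhang, Lee and Lei (2024) and Kim and Ramdas (2025) construct asymptotically valid confidence sets for the best coordinate. Kim and Ramdas attain the minimax separation rate over classes indexed by the number of confusable coordinates. Shi and Barber (2026) adapt to the number of plausible winners in a Gaussian model. These guarantees describe an instance through such a count. Our benchmark is the best performance attainable at the instance itself, in the spirit of competitive distribution estimation (Orlitsky and Suresh, 2015).

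Several of our tools come from earlier work.

- Conditional binomial comparisons of two cells are classical. Hung and Fithian (2019) and Bazylik et al. (2024) use them for multinomial ranks.
- Bounding a functional over all mixing distributions that fit the data is the $F$-localization method of Ignatiadis and Wager (2022). For binomials it goes back to Lord and Cressie (1975).
- Duality between mixtures and test functions is a standard lower-bound device (Lepski, Nemirovski and Spokoiny, 1999).
- Lemma 7 is an uncentered variant of a bound of Han and Niles-Weed (2024), and follows their approach through permanents.
- We merge confidence sets by voting, as in Gasparin and Ramdas (2024).

## 3 Definitions and Problem Statement

Let $\mathcal X$ be an alphabet of $2\le A<\infty$ symbols, and let $X^n$ consist of $n$ independent draws from a distribution $p$ on $\mathcal X$. Write $N_u$ for the count of $u$ and $\hat p_u=N_u/n$. The largest probability, frequency and count are $p_{[1]}$, $\hat p_{[1]}$ and $N_{[1]}$. Logarithms are natural.

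A *rule* $\mathcal J$ maps a sample, possibly at random, to a subset of $\mathcal X$. It is *valid at level* $\delta\in(0,1)$ if
$$\mathbb P_p(s\in\mathcal J)\ge1-\delta\qquad\text{for every }p\text{ and every }s\text{ with }p_s=p_{[1]}.\tag{1}$$
It is *symmetric* if renaming the symbols in the sample renames the output accordingly, in distribution. A symmetric rule may be designed with full knowledge of the sorted values of $p$. It is only prevented from favoring an algorithm by name.

The goal is a valid rule of small expected size. Our schemes have the usual form
$$\mathcal I(X^n)=\{u:\ \hat p_u\ge\hat p_{[1]}-D(X^n)\},\tag{2}$$
and we call $D$ the *width*. The rules we compete against need not have this form.

## 4 Main Results

### 4.1 A Closed-Form Width

The width should grow with the number of close competitors of the leader. We measure this number by
$$\hat K_\delta=\sum_{u}\big(\hat p_u/\hat p_{[1]}\big)^{d},\qquad d=\log(2/\delta),$$
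so that $1\le\hat K_\delta\le A$.

**Theorem 1.** *For every $n$ and $\delta$, the rule (2) with width*
$$D_\delta(X^n)=2\sqrt{\frac{\hat p_{[1]}\log(2\hat K_\delta/\delta)}{n}}\tag{3}$$
*is valid at level $\delta$. This also holds for a countably infinite alphabet.*

The proof is in Section 9.1. To compare with Painsky (2025, Theorem 4 and Corollary 3.1), take $\delta_1=\delta_2=\delta/2$ there. The stated leading term of his width is
$$2\sqrt{\frac{ed}{n}}\Big(\sum_u\big(\hat p_u(1-\hat p_u)\big)^d\Big)^{1/(2d)}\ \ge\ \sqrt{e(1-\hat p_{[1]})}\;D_\delta ,$$
where we used $1-\hat p_u\ge1-\hat p_{[1]}$ and $d\hat K_\delta^{1/d}\ge d+\log\hat K_\delta$. So (3) is smaller than this term whenever $\hat p_{[1]}<1-1/e$, and it has no remainder.

The constant $2$ in (3) cannot be lowered. If two symbols share the maximal probability, then $\sqrt n$ times the difference of their frequencies tends to $\mathcal N(0,2p_{[1]})$. Hence, if $D$ is valid and $\sqrt nD$ tends to a constant, that constant is at least $z_\delta\sqrt{2p_{[1]}}$, where $z_\delta$ is the upper normal quantile. The ratio of this bound to the limit of $\sqrt nD_\delta$ tends to $1$ as $\delta\to0$.

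### 4.2 An Instance-Optimal Scheme

A symbol can be discarded when its frequency falls well below a lower confidence bound for $p_{[1]}$. The whole histogram carries information about $p_{[1]}$, since many moderately high counts may reveal a level that no single count does. We therefore ask which levels can explain the histogram.

For $1\le j\le n$ let
$$F_j=|\{u:N_u\ge j\}|,\qquad B_j(x)=\mathbb P(\mathrm{Bin}(n,x)\ge j).$$
For a measure $H$ of total mass $A$ on $[0,1]$, put $h_j=\int B_j\,dH$. For $\tau>0$ define
$$\Psi_\tau(H)=\sum_{j=1}^n\omega_j(\tau)\frac{(F_j-h_j)^2}{h_j},\qquad \omega_j(\tau)=\frac12\int_{\sqrt{j-1}}^{\sqrt j}e^{-|x-\sqrt{n\tau}|}\,dx,\tag{4}$$
with $\Psi_\tau(H)=\infty$ if $H$ is concentrated at $0$.

Call $\tau\in(0,1]$ *feasible* if some such $H$ supported on $[0,\tau]$ has $\Psi_\tau(H)\le4/\delta$. For fixed $\tau$ this is a convex problem. Let $\hat\tau$ be the infimum of the feasible levels, or $1$ if there are none. Our scheme $\mathcal I^*_\delta$ is the rule (2) with width
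$$D^*_\delta=\min\big\{D_{\delta/2},\ (\hat p_{[1]}-\ell)_+\big\},\qquad \ell=\Big(\sqrt{\hat\tau}-\sqrt{\log(4/\delta)/n}\Big)_+^2 .\tag{5}$$
It is deterministic and symmetric, and it always contains the empirical leader.

**Theorem 2.** *The scheme $\mathcal I_\delta^*$ is valid at level $\delta$ for all $n$ and $A$. Moreover, there are absolute constants $C_1,c_1>0$ with the following property. Let $0<\epsilon<1-\delta$, and let $\mathcal J$ be any symmetric rule on $m\ge1$ observations that is valid at level $\delta$. Suppose that*
$$n\ge C_1m/\epsilon^2\qquad\text{and}\qquad np_{[1]}\ge C_1\log A .$$
*Then every symbol $u$ with $\mathbb P_p(u\in\mathcal J(X^m))\le1-\delta-\epsilon$ satisfies*
$$\mathbb P_p\big(u\in\mathcal I^*_\delta(X^n)\big)\le\mathbb P_p\big(u\in\mathcal J(X^m)\big)+A^{-1}e^{-c_1np_{[1]}}.\tag{6}$$
*Consequently,*
$$\mathbb E_p|\mathcal I^*_\delta(X^n)|\le\frac{\mathbb E_p|\mathcal J(X^m)|}{1-\delta-\epsilon}+e^{-c_1np_{[1]}}.\tag{7}$$

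The proof is in Section 9.2. The competitor may be chosen after $p$ and $u$ are given, whereas $\mathcal I^*_\delta$ depends on none of $p,u,m,\epsilon$. The ratio $n/m$ involves no logarithm of $A$, $n$ or $1/\delta$. The second condition holds for every $p$ once $n\ge C_1A\log A$.

The factor $1/(1-\delta)$ in (7) is unavoidable for a scheme that never returns an empty list. When the best symbol is obvious, a competitor may return the empty set with probability almost $\delta$.

## 5 A Lower Bound

Theorem 2 rests on a lower bound that holds at each distribution. It says that if our fit cannot rule out a level $\tau$, then a rule with a small fraction of the data cannot rule out a slightly higher level $r$.

We state it for Poisson counts. Fix $\kappa>0$ and let $P_x=\mathrm{Poi}(\kappa nx)$. A *Poisson rule* observes independent counts $Y_v\sim P_{x_v}$, where $x\in[0,\infty)^A$, and returns a set of symbols. It has *level $\alpha$* if it discards $u$ with probability at most $\alpha$ whenever $x_u=\max_vx_v$. Let $\mathbb Q_{u,r}$ be the law under which $x_u=r$ and $x_v=p_v$ for $v\ne u$.

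From now on, $\sigma=\sqrt{np_{[1]}}$, and $G$ is the measure that places a unit mass at each $p_v$.

**Theorem 3.** *There are absolute constants $\Gamma,C_0,\kappa_0>0$ such that the following holds for $\kappa\le\kappa_0$. Let $\sigma^2\ge C_0\log A$, $L\ge1$ and $0<\tau<r<p_{[1]}$, with $n(r-\tau)\ge\Gamma\sigma\sqrt L$. Suppose that some sample of size $n$ and some measure $H$ of mass $A$ on $[0,\tau]$ satisfy*
$$\Psi_\tau(H)\le e^L,\qquad\Psi_r(G)\le e^L,\qquad N_{[1]}\ge\sigma^2-2\sigma\sqrt L.\tag{8}$$
*Then every symmetric Poisson rule $\mathcal J$ of level $\alpha\ge e^{-L}$ satisfies $\mathbb Q_{u,r}(u\notin\mathcal J)\le3\sqrt\alpha$ for all $u$.*

Thus a symbol at level $r$ must usually be kept, although it need not be the best. The proof, in Section 9.4, imitates the top of $p$ by a mixture supported on $[0,r]$. If no such mixture existed, duality would give an analytic function that separates the top of $p$ from all of them. This function may oscillate, so it cannot simply be localized. We first remove its sign changes, and then localize it to contradict (8).

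## 6 The Multiple Maxima Case

None of our results requires a unique maximum of $p$ or $\hat p$. When $p$ has ties, (1) covers each maximizer separately. This is equivalent to requiring coverage only at distributions with a unique maximizer, because $\mathbb P_p(s\in\mathcal J)$ is continuous in $p$. So (1) is the requirement in the main setting of Painsky (2025).

His scheme also covers all tied maximizers simultaneously. Ours do so when run at level $\delta/A$, but we make no optimality claim for that stronger requirement.

## 7 An Example

The following result applies to the finite-sample scheme of Painsky (2025), and to any version of it that uses a better infinity-norm bound.

**Proposition 4.** *Suppose $\mathbb P_p(\|\hat p-p\|_\infty\le R(X^n))\ge1-\delta$ for all $A,n,p$, and let $\mathcal I^R$ be the rule (2) with width $2R$. For every $\eta\in(0,1)$ and integer $M\ge1$, there are an alphabet size $A$, distributions $p^{(m)}$ and a valid symmetric rule $\mathcal J$ such that, for all large $m$,*
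$$\mathbb E_{p^{(m)}}|\mathcal J(X^m)|\le\eta A,\qquad \mathbb E_{p^{(m)}}|\mathcal I^R(X^{Mm})|\ge(1-\delta-\eta)A .$$

Fix $\epsilon$ and take $M\ge C_1/\epsilon^2$. By Theorem 2, our scheme on the same $Mm$ observations has expected size at most $\eta A/(1-\delta-\epsilon)+o(1)$. Since $\eta$ is arbitrary, the improvement at equal sample sizes is unbounded.

## 8 Conclusion

One threshold rule attains, at each distribution, essentially the smallest expected list size available to any valid symmetric rule with a constant fraction of the data. The threshold comes from fitting the whole histogram of wins. We leave open the best value of $C_1$, and optimality in the sparse regime $np_{[1]}\ll\log A$, where we prove coverage only.

## 9 Proofs

We use two standard facts. First, if $Y$ is binomial or Poisson with mean $\lambda$, then for $x\ge0$
$$\mathbb P(\sqrt Y\ge\sqrt\lambda+x)\le e^{-x^2},\qquad\mathbb P(\sqrt Y\le\sqrt\lambda-x)\le e^{-x^2}.\tag{9}$$
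This follows from Chernoff's bound, since relative entropy dominates squared Hellinger distance. Second, extend $P_x(j)=e^{-\kappa nx}(\kappa nx)^j/j!$ to complex $x$. Summing the exponential series gives, for $x'>0$,
$$\sum_{j\ge0}|P_x(j)|^2/P_{x'}(j)=\exp\big(\kappa n|x-x'|^2/x'\big).\tag{10}$$

### 9.1 Proof of Theorem 1

Fix a maximizer $s$. For $v\ne s$ put $T_v=N_s+N_v$ and
$$a_v=\frac{(T_v/2)^d}{(T_v/2)^d+\sum_{w\ne s,v}N_w^d},\qquad E_v=\Big\{T_v\ge1,\ N_v-N_s>\sqrt{2T_v\log\tfrac{2}{\delta a_v}}\Big\}.$$
Condition on $(N_w)_{w\ne s,v}$. This fixes $T_v$ and $a_v$, and $N_v$ is then $\mathrm{Bin}(T_v,\pi)$ with $\pi\le1/2$.

At $\pi=1/2$, Hoeffding's inequality bounds the probability of $E_v$ by $\delta a_v/2$. Its probability given $N_v\ge N_s$ is therefore at most $\delta a_v$. By the monotone likelihood ratio property, the latter bound also holds for $\pi<1/2$. Hence
$$\mathbb P(E_v)\le\delta\,\mathbb E\big[a_v\mathbf 1\{N_v\ge N_s\}\big].$$
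If $N_v\ge N_s$, then $a_v\le N_v^d/\sum_{w\ne s}N_w^d$. Summing over $v$ gives $\mathbb P(\bigcup_vE_v)\le\delta$.

Suppose that $s$ is discarded, and let $t$ be an empirical leader. Put $x=T_t/(2N_t)\in[1/2,1)$. Then $1/a_t\le\hat K_\delta x^{-d}$. Using $x\log(1/x)\le1-x$ and $d\le\log(2\hat K_\delta/\delta)$,
$$2T_t\log\frac2{\delta a_t}\le4N_t\Big(x\log\frac{2\hat K_\delta}\delta+(1-x)d\Big)\le4N_t\log\frac{2\hat K_\delta}\delta<(N_t-N_s)^2 .$$
So $E_t$ occurs. ∎

### 9.2 Proof of Theorem 2

**Coverage.** Let $f_j=\int B_j\,dG=\mathbb EF_j$. For $u\ne v$, the conditional law of $N_v$ is stochastically decreasing in $N_u$. The indicators that make up $F_j$ thus have nonpositive covariances, and $\operatorname{Var}F_j\le f_j$. Since $\sum_j\omega_j(\tau)\le1$,
$$\mathbb E\,\Psi_\tau(G)\le1\qquad\text{for every fixed }\tau>0.\tag{11}$$
By Markov's inequality, $p_{[1]}$ is feasible with probability at least $1-\delta/4$. By (9), $\sqrt{N_s}\ge\sigma-\sqrt{\log(4/\delta)}$ with probability at least $1-\delta/4$. When both events occur, $\hat p_s\ge\ell$. Theorem 1 at level $\delta/2$ and a union bound give (1).

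**Reduction to a Poisson rule.** Fix $\kappa=\min\{\kappa_0,10^{-4},1/(8(\Gamma+10)^2)\}$. We take $C_1$ large in terms of $\kappa$ and $C_0$. Let $\beta=\mathbb P_p(u\in\mathcal J)\le1-\delta-\epsilon$.

Run $\mathcal J$ independently on $M=\lceil4\cdot10^4/\epsilon^2\rceil$ blocks of $m$ observations. Keep the symbols returned in at least a fraction $1-\delta-\epsilon/2$ of the runs. By Chebyshev's inequality, this vote is valid at level $\alpha=\delta/10^4$, and under $p$ it keeps $u$ with probability at most $\beta/10^4$.

Given Poisson counts, arrange the corresponding symbols in uniformly random order. If there are at least $Mm$ of them, apply the vote to the first $Mm$. Otherwise return $\mathcal X$. Given its length, the sequence is i.i.d. from the normalized vector $x$. So this defines a symmetric Poisson rule $\mathcal J'$ of level $\alpha$. Since $\kappa n\ge4Mm$ and $n\ge\sigma^2$, (9) gives
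$$\mathbb Q_{u,p_u}(u\in\mathcal J')\le\eta:=\beta/10^4+e^{-\kappa\sigma^2/4}\le10^{-3}.$$

By (10) and Cauchy–Schwarz, every event $E$ satisfies
$$\mathbb Q_{u,x}(E)^2\le e^{\kappa n(x-x')^2/x'}\,\mathbb Q_{u,x'}(E).\tag{12}$$
Taking $x=p_u$, $x'=p_{[1]}$ and $E=\{u\notin\mathcal J'\}$ gives $(1-\eta)^2\le e^{\kappa\sigma^2}\alpha$. Therefore
$$L:=\log\frac1{\min\{\alpha,\eta\}}\quad\text{satisfies}\quad\log10^4\le L\le2\kappa\sigma^2,\qquad 4/\delta\le e^L.$$
Put $r=p_u+(\Gamma+10)\sigma\sqrt L/n$, and let $\mathcal E$ be the event
$$\sqrt{N_s}\ge\sigma-\sqrt L,\qquad\sqrt{N_u}\le\sqrt{np_u}+\sqrt L,\qquad\Psi_r(G)\le e^L .$$
By (9) and (11), $\mathbb P(\mathcal E^c)\le3e^{-L}\le3\eta$. We show that our scheme discards $u$ on $\mathcal E$.

**The case $p_u<p_{[1]}/2$.** On $\mathcal E$,
$$\frac{N_{[1]}-N_u}{\sqrt{N_{[1]}}}\ge\sqrt{N_{[1]}}-\sqrt{N_u}\ge\frac\sigma4>2\sqrt{L+\log A}\ge\frac{nD_{\delta/2}}{\sqrt{N_{[1]}}}.$$
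So $u$ is discarded.

**The case $p_u\ge p_{[1]}/2$.** For $\{x,x'\}=\{p_u,r\}$, the exponent in (12) is at most $2\kappa(\Gamma+10)^2L\le L/4$. We claim that $\mathbb Q_{u,r}(u\notin\mathcal J')>3\sqrt\alpha$. Suppose not.

- If $\alpha=e^{-L}$, then (12) with $E=\{u\notin\mathcal J'\}$ gives $(1-\eta)^2\le3e^{-L/4}\le0.3$.
- If $\eta=e^{-L}$, then (12) with $E=\{u\in\mathcal J'\}$ gives $(1-3\sqrt\alpha)^2\le e^{-3L/4}\le10^{-3}$.

Both inequalities are false, which proves the claim. Since $\mathcal J'$ has level $\alpha$, the claim forces $r<p_{[1]}$.

Let $\lambda=np_u+10\sigma\sqrt L<\sigma^2$. If a sample in $\mathcal E$ had a feasible level $\tau\le\lambda/n$, then (8) would hold, and Theorem 3 would contradict the claim. Hence $n\hat\tau\ge\lambda$ on $\mathcal E$. Also $\sqrt\lambda-\sqrt{np_u}\ge5\sqrt L$, so on $\mathcal E$
$$\sqrt{N_u}\le\min\{\sqrt{n\hat\tau},\sigma\}-4\sqrt L .$$
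This gives $\hat p_u<\min\{\ell,\hat p_{[1]}\}$, and $u$ is discarded.

In both cases $\mathbb P(u\in\mathcal I^*_\delta)\le3\eta\le\beta+A^{-1}e^{-\kappa\sigma^2/8}$, which is (6). Every remaining symbol has $\mathbb P(u\in\mathcal J)/(1-\delta-\epsilon)>1$. Summing over all symbols gives (7). ∎

### 9.3 Three Lemmas

Set $a=1/400$ and $b=a/16$. We work in the coordinates
$$\xi(x)=n(x-\tau)/\sigma,\qquad t_j=\xi(j/n).$$
The letter $C$ denotes absolute constants that may change from line to line. They do not depend on $\Gamma$, $C_0$ or $\kappa$.

The first lemma expands a localized analytic function in binomial tails.

**Lemma 5.** *Let $\sigma\ge1$, $n\ge100\sigma^2$, $j_0=\lceil4\sigma^2\rceil$ and $y\in\mathbb R$. Let $g(z)=\Phi(z)e^{-a(z-y)^2}$, where $\Phi$ is entire and $|\Phi(z)|\le e^{a|z-y|^2/8}$. There are coefficients with $|\gamma_j|\le C\sigma^{-1}e^{-2b(t_j-y)^2}$ such that*
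$$\Big|g(\xi(x))-g(\xi(0))-\sum_{j=1}^{j_0}\gamma_jB_j(x)\Big|\le C\sigma e^{-\sigma^2/2}\qquad(0\le x\le\sigma^2/n).$$

*Proof.* For real $t$ and complex $\zeta$ we have $\operatorname{Re}(t-y+\zeta)^2\ge(t-y)^2/2-3|\zeta|^2$. Hence $|g(t+\zeta)|\le e^{-a(t-y)^2/4+13a|\zeta|^2/4}$. Cauchy's estimate on a unit circle gives
$$|g'(t+\zeta)|\le2e^{-a(t-y)^2/4+7a|\zeta|^2}.\tag{13}$$
Let $\phi=g'\circ\xi$ and $\pi_j(x)=\binom{n-1}jx^j(1-x)^{n-1-j}$. Define
$$c_j=\binom{n-1}{j}^{-1}\frac1{2\pi i}\oint\frac{\phi(z)\,dz}{z^{j+1}(1-z)^{n-j}},$$
where the contour is any circle about $0$ of radius less than $1$. Summing a finite geometric series and applying Cauchy's formula,
$$\phi(x)-\sum_{j=0}^{j_0-1}c_j\pi_j(x)=\frac1{2\pi i}\oint_{|z|=j_0/n}\frac{x^{j_0}(1-x)^{n-j_0}}{z^{j_0}(1-z)^{n-j_0}}\cdot\frac{\phi(z)}{z-x}\,dz .$$
The first fraction in the integrand has modulus at most
$$e^{-n\,\mathrm{kl}(j_0/n,\,x)}\le e^{-(\sqrt{j_0}-\sqrt{nx})^2}\le e^{-\sigma^2},$$
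where $\mathrm{kl}$ is the binary relative entropy. On the contour $|z-x|\ge3|z|/4$, and (13) with $t=\xi(0)$ gives $|\phi(z)|\le2e^{175a\sigma^2}\le2e^{\sigma^2/2}$. So the remainder is at most $Ce^{-\sigma^2/2}$.

To bound $c_j$ for $1\le j<j_0$, use the circle $z=\nu e^{i\vartheta}$ with $\nu=j/(n-1)\le1/20$. Write $w=|e^{i\vartheta}-1|^2$. Then $|1-z|^2=(1-\nu)^2+\nu w$. Using $\log(1+x)\ge x/2$ on $[0,1]$ and $j\le4\sigma^2$, we get
$$\Big|\frac{1-\nu}{1-z}\Big|^{n-j}\le e^{-jw/4},\qquad|\xi(z)-\xi(\nu)|^2\le5jw .$$
Since $35a\le1/8$, (13) yields
$$|c_j|\le\frac{Ce^{-a(\xi(\nu)-y)^2/4}}{\pi_j(\nu)}\int_{-\pi}^{\pi}e^{-jw/8}\,d\vartheta\le Ce^{-a(t_{j+1}-y)^2/8}.$$
Here the integral is at most $C/\sqrt j$, Stirling's formula gives $\pi_j(\nu)\ge1/(C\sqrt j)$, and $|\xi(\nu)-t_{j+1}|\le1$. The final bound also holds for $c_0=\phi(0)$.

Now multiply the expansion by $n/\sigma$ and integrate from $0$ to $x$. Since $n\int_0^x\pi_j=B_{j+1}(x)$, the lemma follows with $\gamma_{j+1}=c_j/\sigma$. ∎

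The second lemma gives an entire substitute for $|g_0|$. It uses the classical fact that a rational function with interlacing real zeros and poles has residues of one sign.

**Lemma 6.** *Let $x_-<0$ and $1\le\rho<x_+$. Let $g_0\not\equiv0$ be entire, real on $\mathbb R$ and nonpositive on $[x_-,\rho]$. There is an entire $g_1$, real on $\mathbb R$, such that*

1. *$g_1\ge|g_0|$ on $[x_-,x_+]$;*
2. *$g_1(x)\le(1+|x|)|g_0(x)|$ on $[x_-,0]$;*
3. *$|g_1(z)|\le(1+|z|)^2\max_{|z'-z|\le2}|g_0(z')|$ for all complex $z$.*

*Proof.* Let $x_1<\dots<x_l$ be the zeros of odd order of $g_0$ in $(x_-,x_+)$. They are all at least $\rho$. If there are none, take $g_1=-g_0$. Otherwise put
$$M(z)=\prod_{i=1}^l(1-z/x_i)^{(-1)^i},\qquad g_1=-\tfrac12\,g_0\,(M+1/M).$$
The poles are simple and lie at zeros of $g_0$, so $g_1$ is entire. On $[x_-,x_+]$, away from the zeros of $g_0$, the functions $M$ and $-g_0$ have the same sign. Since $|M+1/M|\ge2$ there, property 1 follows.

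Let $U$ be $M$ or $1/M$. The rational function $(U(z)-1)/z$ is bounded at infinity and has only simple poles, located among the $x_i$. Thus
$$U(z)=1+z\Big(\mu_0+\sum_{i\ge1}\mu_i\frac{x_i}{x_i-z}\Big),$$
where $\mu_0=\lim_{z\to\infty}U(z)/z$ and $\mu_i=x_i^{-1}\lim_{z\to x_i}(1-z/x_i)U(z)$.

If $x_i$ is a pole, then $\mu_i$ has sign $(-1)^{i-1}$. The poles of $M$ have odd indices, and those of $1/M$ have even indices. Also $\mu_0\ne0$ only if $U=1/M$ and $l$ is odd, and then $\mu_0<0$. So the nonzero coefficients of each $U$ share one sign, and
$$\sum_{i\ge0}|\mu_i|=|U'(0)|=\Big|\sum_{i=1}^l(-1)^i/x_i\Big|\le1/x_1\le1 .$$
For $x\le0$ this gives $|U(x)|\le1+|x|$, which proves property 2.

For property 3, write $x_i/(x_i-z)=1+z/(x_i-z)$. It suffices to show that $|g_0(z)/(x_i-z)|\le\max_{|z'-z|\le2}|g_0(z')|$. This is clear if $|z-x_i|\ge1$. Otherwise it follows from the maximum principle on the unit disc about $x_i$. ∎

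For a positive distribution $Q$ on the nonnegative integers, write $\langle\mu,\mu'\rangle=\sum_j\mu(j)\mu'(j)/Q(j)$ and $\|\mu\|^2=\sum_j|\mu(j)|^2/Q(j)$.

**Lemma 7.** *Let $Q+\psi_1,\dots,Q+\psi_l$ be distributions with $\|\sum_v\psi_v\|^2\le l/100$ and $\sum_v\|\psi_v\|^2\le l/100$. Let $\Pi$ be the average of $\bigotimes_v(Q+\psi_{\pi(v)})$ over all permutations $\pi$. Then $1+\chi^2(\Pi\,\|\,Q^{\otimes l})\le2$.*

*Proof.* Let $\Sigma_{vw}=\langle\psi_v,\psi_w\rangle$. Expanding the square and then the permanent,
$$1+\chi^2=\frac{\operatorname{perm}(1+\Sigma_{vw})_{v,w}}{l!}=\sum_{i=0}^l\frac{(l-i)!}{l!}\sum_{|U|=|V|=i}\operatorname{perm}\Sigma_{U,V}.$$
Let $Z$ be a circular complex Gaussian vector with $\mathbb EZ_v\bar Z_w=\Sigma_{vw}$. By Wick's formula the inner sum equals $\mathbb E|e_i(Z)|^2$, where $e_i$ is the elementary symmetric polynomial of degree $i$. Polynomials $e_i(Z)$ of different degrees are orthogonal.

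Put $t=\sqrt{e/l}$. The geometric mean of the $i$ largest factors of $l!$ is at least $l/e$, so $(l-i)!/l!\le t^{2i}$. Therefore
$$1+\chi^2\le\mathbb E\prod_v|1+tZ_v|^2\le\mathbb E\exp\Big(2t\operatorname{Re}\sum_vZ_v+t^2\sum_v|Z_v|^2\Big).$$
By Cauchy–Schwarz and the Gaussian moment generating functions, this is at most
$$e^{2t^2\|\sum_v\psi_v\|^2}\,(1-2t^2\operatorname{tr}\Sigma)^{-1/2}\le e^{e/50}(1-e/50)^{-1/2}<2.\qquad∎$$

### 9.4 Proof of Theorem 3

Throughout, $\Gamma$ and $C_0$ are sufficiently large and $\kappa_0$ is sufficiently small. Number the symbols so that $p_1\ge\dots\ge p_A$. Put $\theta_v=\xi(p_v)$ and $\rho=\xi(r)$, so that $\Gamma\sqrt L\le\rho<\theta_1$.

**Step 1: selecting the leading symbols.** Let $q(x)=x|x|$. Checking the possible signs gives
$$q(x')-q(x)\ge(x'-x)^2/2\quad(x'\ge x),\qquad q(x)\ge y^2/2-(x-y)^2\quad(y\ge0).$$
Let $k$ maximize $v\,e^{bq(\theta_v)}$ over $v$, and let $\Lambda$ be the maximal value. Then
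$$e^{b(\theta_v-\theta_k)^2/2}\le k/v\qquad(v\le k).\tag{14}$$
In particular $\theta_1-\theta_k\le\sqrt{2b^{-1}\log A}\le\sigma/4$, so $p_k\ge3p_1/4$.

Set $w_v=1$ for $v\le k$, and $w_v=e^{-3b(q(\theta_k)-q(\theta_v))}$ for $v>k$. By the choice of $k$, the quantity $w_ve^{b(\theta_v-\theta_k)^2/4}$ is at most $\sqrt{k/v}$ for $v\le k$, and at most $(k/v)^2$ for $v>k$. Hence
$$k\le W:=\sum_vw_v\le2k,\qquad\sum_vw_ve^{b(\theta_v-\theta_k)^2/4}\le3k.\tag{15}$$

In Steps 1–3, the index $j$ ranges over $1\le j\le\min\{n,5\sigma^2\}$. By (9), $f_j\le\sum_ve^{-(t_j-\theta_v)_+^2/11}$. At most $\Lambda e^{-bq(x)}$ symbols have $\theta_v\ge x$. Grouping the symbols by $i=\lfloor(t_j-\theta_v)_+\rfloor$, we get for every $y\ge0$
$$f_j\le\Lambda\sum_{i\ge0}e^{-i^2/11-bq(t_j-i-1)}\le C\Lambda e^{-by^2/2+2b(t_j-y)^2}.\tag{16}$$

For the sample in (8), put
$$\varepsilon_j=(F_j-f_j)^2/f_j+(F_j-h_j)^2/h_j .$$
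Since $np_k\ge\sigma^2/4$, every $x\ge0$ satisfies $|\sqrt{nx}-\sqrt{np_k}|\le2|\xi(x)-\theta_k|$. So both $\omega_j(\tau)$ and $\omega_j(r)$ are at least $(C\sigma)^{-1}e^{-2|t_j|-4|\theta_k|-2\rho}$. By (8),
$$\frac1\sigma\sum_je^{-2|t_j|}(1+\varepsilon_j)\le Ce^{L+4|\theta_k|+2\rho}.\tag{17}$$

**Step 2: we have $\theta_k\le\rho/4$.** Suppose instead that $\theta:=\theta_k>\rho/4\ge\Gamma\sqrt L/4$. Each of the intervals $[1,2]$ and $[\theta/2-1,\theta/2]$ contains at least $\sigma/2$ of the points $t_j$. By (17), there are $i<j\le\sigma^2$ with
$$t_i\in[1,2],\qquad t_j\in[\theta/2-1,\theta/2],\qquad\varepsilon_i,\varepsilon_j\le e^{C(L+\theta)}.$$
The last condition in (8) gives $F_i,F_j\ge1$. For $F\ge1$ and $x>0$ we have $F/x+x/F-2\le(F-x)^2/x$. It follows that $f_j/h_j\le(2+\varepsilon_j)^2$ and $h_i/f_i\le(2+\varepsilon_i)^2$.

For $x\le\tau$ and $i<l\le j$, comparing successive binomial probabilities gives
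$$B_l(x)\le(n\tau/l)B_{l-1}(x)\le e^{-t_l/\sigma}B_{l-1}(x).$$
Since $H$ is supported on $[0,\tau]$, we obtain $h_j\le e^{-(t_j^2-t_i^2)/2}h_i\le e^{-\theta^2/10}h_i$.

Chebyshev's inequality for the first $k$ symbols gives $f_j\ge k/2$. Inequality (16) with $y=0$ gives $f_i\le Cke^{b\theta^2}$. Together these bounds imply
$$1\le\exp\big(C(L+\theta)-\theta^2/10+b\theta^2\big),$$
which is false for large $\Gamma$. So $\theta_k\le\rho/4$.

In particular $p_k<r$. Moreover, (14) with $v=1$ gives $k\ge e^{b\Gamma^2/4}$. Hence $k\ge2$ and $p_1\le4/(3k)\le1/100$, so Lemma 5 applies.

**Step 3: $G$ and $H$ nearly agree on localized functions.** Let $y\in[\rho,\theta_1]$, and let $g$ be as in Lemma 5. We claim that
$$\Big|\int g\circ\xi\;d(G-H)\Big|\le\sqrt k\,e^{-b(y^2+\theta_k^2)/10}.\tag{18}$$
Since $|\sqrt F-\sqrt x|\le|F-x|/\sqrt x$, we have $|\sqrt{f_j}-\sqrt{h_j}|\le\sqrt{2\varepsilon_j}$. Also $\Lambda\ge e^{b\theta_1^2}\ge e^{by^2/2}$. With (16), this gives
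$$|f_j-h_j|\le C(1+\sqrt{f_j})(1+\varepsilon_j)\le C\sqrt\Lambda\,e^{-by^2/4+b(t_j-y)^2}(1+\varepsilon_j).$$

Integrate the expansion of Lemma 5 against $G-H$. The constant term cancels because the masses are equal. The remainder contributes at most $CA\sigma e^{-\sigma^2/2}\le1$. Using $e^{-b(t-y)^2}\le Ce^{2y-2|t|}$ and (17), the left side of (18) is at most
$$C\sqrt\Lambda\,e^{-by^2/4}\,e^{L+4|\theta_k|+4y}.$$
Because $\theta_k\le y/4$, we have $y^2/2-q(\theta_k)\ge(y^2+\theta_k^2)/4$. So $\sqrt\Lambda e^{-by^2/4}\le\sqrt k\,e^{-b(y^2+\theta_k^2)/8}$. Since $y\ge\Gamma\sqrt L$, (18) follows for large $\Gamma$.

**Step 4: the leading symbols in the Poisson model.** Let $Q=W^{-1}\sum_vw_vP_{p_v}$, and use the norm of Lemma 7. Put $o=\lceil k/2\rceil$ and $\lambda_v=\kappa np_v$.

By (14), $0\le\theta_v-\theta_k\le C$ for $k/4\le v\le k$. For each integer $j\ge0$, at least $k/4$ of these indices $v$ satisfy $(j-\lambda_o)(\lambda_v-\lambda_o)\ge0$. For such $v$,
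$$\log\frac{P_{p_v}(j)}{P_{p_o}(j)}\ge\lambda_o\log\frac{\lambda_v}{\lambda_o}-\lambda_v+\lambda_o\ge-\frac{(\lambda_v-\lambda_o)^2}{\lambda_v}\ge-C\kappa .$$
Since $W\le2k$, we conclude that $Q\ge P_{p_o}/10$. Now (10) gives, for complex $x$,
$$\|P_x\|\le4e^{\kappa|\xi(x)-\theta_o|^2}.\tag{19}$$
The weighted mean $Q$ minimizes the weighted sum of squared distances. So (10) and (15) also give
$$\sum_vw_v\|P_{p_v}-Q\|^2\le\sum_vw_v\|P_{p_v}-P_{p_o}\|^2\le10\sum_vw_v\big(e^{2\kappa(\theta_v-\theta_o)^2}-1\big)\le C\kappa k.\tag{20}$$

**Step 5: imitating $Q$ from below the level $r$.** The map $x\mapsto P_x$ has entire coordinates and is locally bounded by (19). It is therefore entire as a Hilbert-space-valued map. In particular, the mixtures of $P_x$ over $x\in[0,r]$ form a compact convex set. Let $Q'$ be its point nearest to $Q$, and put $\Delta=\|Q-Q'\|$. We claim that
$$\chi^2(Q'\|Q)=\Delta^2\le e^{-2L}/k.\tag{21}$$

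Assume $\Delta>0$, and define an entire function $g_0$ by
$$g_0(\xi(x))=\langle Q-Q',\,P_x-Q'\rangle/\Delta .$$
The nearest-point property gives $g_0\le0$ on $[\xi(0),\rho]$, and by construction $\sum_vw_vg_0(\theta_v)=W\Delta$. Since $p_k<r$ and $\|Q\|=1$, we have $\|Q'\|\le1+\|Q-P_{p_k}\|\le C$. So (19) gives $|g_0(z)|\le Ce^{\kappa|z-\theta_o|^2}$.

Apply Lemma 6 on $[\xi(0),\theta_1]$ to obtain $g_1$. Let $\mathcal Y=\{\rho,\rho+1,\dots\}\cap[\rho,\theta_1]$, and put
$$g_2(z)=z\,g_1(z)\sum_{y\in\mathcal Y}e^{-a(z-y)^2}.$$
We check that $g_2(\theta_v)\ge w_vg_0(\theta_v)$ for every $v$.

- If $\theta_v\ge\rho$, some $y\in\mathcal Y$ is within $1$ of $\theta_v$. So $g_2(\theta_v)\ge\rho e^{-a}g_1(\theta_v)\ge|g_0(\theta_v)|$.
- If $0\le\theta_v<\rho$, then $g_2(\theta_v)\ge0\ge g_0(\theta_v)$.
- If $\theta_v<0$, then $g_0(\theta_v)\le0$, and $w_v\ge e^{-3b(\theta_v^2+\rho^2)}$ by Step 2. Since $3b<a$ and $\rho\ge\Gamma$,
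$$|g_2(\theta_v)|\le C(1+|\theta_v|)^2e^{-a(\theta_v^2+\rho^2)}|g_0(\theta_v)|\le w_v|g_0(\theta_v)|.$$

Also $g_2\circ\xi\le0$ on $[0,\tau]$, which supports $H$. Therefore
$$k\Delta\le W\Delta\le\int g_2\circ\xi\;d(G-H).$$
For each $y\in\mathcal Y$, property 3 of Lemma 6 and $|z-\theta_o|\le|z-y|+y+|\theta_k|+C$ give
$$|zg_1(z)|\le C(1+|z|)^3e^{\kappa(|z-\theta_o|+2)^2}\le Cy^3e^{4\kappa(y^2+\theta_k^2)}\,e^{a|z-y|^2/8}.$$
So (18) applies to each term of $g_2$ after division by $Cy^3e^{4\kappa(y^2+\theta_k^2)}$. For $\kappa\le b/80$ and large $\Gamma$ we obtain
$$k\Delta\le C\sqrt k\sum_{y\in\mathcal Y}y^3e^{-by^2/20}\le\sqrt k\,e^{-L}.$$
This proves (21).

**Step 6: the rule cannot detect the imitation.** Fix $u$ and put $\psi_v=P_{p_v}-Q$, so that $\sum_vw_v\psi_v=0$. Form a set $S$ by including each $v\ne u$ independently with probability $w_v$. Then $|S|\ge k-1\ge k/2$ and $\mathbb E|S|\le2k$. By (20), $\mathbb E\sum_{v\in S}\|\psi_v\|^2\le C\kappa k$, and
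$$\mathbb E\Big\|\sum_{v\in S}\psi_v\Big\|^2=w_u^2\|\psi_u\|^2+\sum_{v\ne u}w_v(1-w_v)\|\psi_v\|^2\le C\kappa k .$$
By Markov's inequality, some realization has all three quantities at most four times these bounds on their means. Fix such an $S$. Then $|S|\le8k$, and for small $\kappa$ Lemma 7 applies to $(\psi_v)_{v\in S}$.

Let $\varphi$ be the probability under $\mathbb Q_{u,r}$ that $\mathcal J$ discards $u$, given the counts $(Y_v)_{v\in S}$. Since $\mathcal J$ is symmetric, $\varphi$ is a symmetric function of these counts. So $\mathbb Q_{u,r}(u\notin\mathcal J)=\mathbb E_\Pi\varphi$.

Suppose instead that the counts in $S$ are i.i.d. from $Q'$. The joint law of all the counts is then a mixture of Poisson models in which $x_u=r$ is maximal, because each $v\notin S\cup\{u\}$ has $p_v\le p_k<r$. Hence $\mathbb E_{Q'^{\otimes|S|}}\varphi\le\alpha$.

By Pinsker's inequality and (21), the total variation distance between $Q'^{\otimes|S|}$ and $Q^{\otimes|S|}$ is at most $\sqrt{|S|\Delta^2/2}\le2e^{-L}\le2\alpha$. Lemma 7 and Cauchy–Schwarz now give
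$$\mathbb E_\Pi\varphi\le\big(2\,\mathbb E_{Q^{\otimes|S|}}\varphi\big)^{1/2}\le\sqrt{6\alpha}\le3\sqrt\alpha.\qquad∎$$

### 9.5 Proof of Proposition 4

Call the first $k=\lfloor\eta A/3\rfloor$ symbols *strong*, and let
$$p^{(m)}_u=\frac1A+\frac{\Delta\,(\mathbf 1\{u\le k\}-k/A)}{\sqrt{mA}}.$$
We choose $\Delta$ first, then $A$, and then let $m\to\infty$. For samples of size $n$ proportional to $m$, the vector $\sqrt{nA}(\hat p-p^{(m)})$ tends in law to $(Z_u-\bar Z)_u$. Here the $Z_u$ are independent standard normals and $\bar Z$ is their average.

The competitor splits the sample, as in Kim and Ramdas (2025). It takes the leader $t$ of the first half, with ties broken at random. It discards $u$ if the counts in the second half satisfy
$$N'_t-N'_u>\sqrt{2(N_t'+N_u')\log(1/\delta)}.$$
This rule is symmetric. It is valid by Hoeffding's inequality, conditionally on $t$ and $N_t'+N_u'$.

Given that $t$ is strong, a symbol that is not strong is kept with limiting probability
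$$\mathbb P\big(\Delta/\sqrt2+Z_1-Z_2\le2\sqrt{\log(1/\delta)}\big).$$
Choose $\Delta$ to make this at most $\eta/4$. As $A\to\infty$, both $\max_{u\le k}Z_u$ and $\max_{u>k}Z_u$ equal $\sqrt{2\log A}+o_{\mathbb P}(1)$. So for large $A$, the limiting probability that $t$ is not strong is at most $\eta/4$. This gives $\mathbb E|\mathcal J|\le\eta A$ for large $m$.

On the event $\|\hat p-p\|_\infty\le R$ we have $\hat p_{[1]}-2R\le p_{[1]}-\|\hat p-p\|_\infty$. Hence every symbol $u$ satisfies
$$\liminf_{m\to\infty}\mathbb P\big(u\in\mathcal I^R(X^{Mm})\big)\ge\mathbb P\Big(Z_u-\bar Z-\Delta\sqrt M>-\max_v|Z_v-\bar Z|\Big)-\delta .$$
The right side does not depend on $u$, and it tends to $1-\delta$ as $A\to\infty$. ∎
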